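# A short proof that finding string classifiers based on local relatedness is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Higa, Inenaga, Bannai and Takeda that finding an optimal string classifier is NP-hard when relatedness is measured by *longest common substrings*, *longest common subsequences*, or *window-accumulated longest common subsequences*. One reduction serves all three measures. Each vertex of a graph becomes a negative string, and each edge becomes a positive string by concatenating the strings of its endpoints. For substrings the reduction needs two characters instead of four. A separate short argument shows that two characters also suffice for the subsequence measures, where the original proof uses an unbounded alphabet.

## 1 Introduction

A basic task in the analysis of texts and biological sequences is to find a rule that tells a set of positive strings from a set of negative strings. Higa et al. [1] proposed rules that accept a string when its *relatedness* to a chosen string $p$ reaches a threshold $k$. They considered three relatedness measures and proved that finding the best $p$ is NP-hard for each of them. We know of no other proof of this result.

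Their reductions are from MINIMUM SET COVER, and most of the work lies in the substring case. There, a positive string is a list of binary codewords with separators, so a classifier can match it in an unintended way, across a separator. To penalize such matches, all length-$k$ substrings that contain a separator are collected, joined by a second kind of separator, and appended to every negative string. A case analysis then shows that a good classifier matches only whole codewords.

In this paper we make unintended matches harmless, so that they need no penalty. We pad each codeword with zeros, after which concatenation creates no new substring of length $k$. The auxiliary string, both separators and the case analysis are no longer needed.

Section 3 proves all three hardness theorems of [1], using only the NP-hardness of MAXIMUM INDEPENDENT SET [2]. We keep from [1] the score function, the idea of paying one negative string for each member of a cover, and the use of $k=1$ for the subsequence measures. Writing an integer as a run of ones is a standard device. Section 4 is an extension of the theorem and is not needed for its proof.

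## 2 Preliminaries

### 2.1 Notations

We write $\Sigma^*$ for the set of strings over a finite alphabet $\Sigma$, $|s|$ for the length of a string $s$, and $c^r$ for $r$ copies of a character $c$. A product of strings is their concatenation, in increasing order of the index. A *substring* of $s$ consists of consecutive characters of $s$, and a *subsequence* is obtained by deleting any characters from $s$. A *run* is a maximal nonempty block of equal consecutive characters.

Graphs $G=(V,E)$ are simple, with $V=\{1,\dots,n\}$ and $n\ge1$. An edge is written $ij$ with $i<j$. A set of vertices is *independent* if it does not contain both endpoints of any edge. Computing the maximum size $\alpha(G)$ of an independent set is NP-hard [2].

### 2.2 Relatedness Measures

Let $\mathit{lcstr}(p,s)$ and $\mathit{lcseq}(p,s)$ be the maximum lengths of a common substring and of a common subsequence of $p$ and $s$, respectively. For a positive integer $d$, let

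$$\mathit{wlcseq}^d(p,s)=\max\{\mathit{lcseq}(p,t)\mid t\text{ is a substring of }s,\ |t|\le d\}.$$

Given one of these measures $\delta$ and a threshold $k$, we say that $p$ *accepts* $s$ if $\delta(p,s)\ge k$, and *rejects* $s$ otherwise. The accepted strings are the *$k$-relatives* of $p$ in [1]. All three measures are computable in polynomial time.

## 3 Hardness of Finding Best String Classifiers

### 3.1 Score Function

Let $S$ and $T$ be the positive and the negative set. If $p$ accepts $x$ strings of $S$ and $y$ strings of $T$, its *score* is $f(x,y)$. The function $f$ is required to be *pseudo-convex*: when either argument is fixed, $f$ is non-increasing in the other up to some point, and non-decreasing from there on.

Some such functions, for example the constant ones, make optimization trivial. Hardness is therefore proved for a particular $f$, and we use the same one as [1]:

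$$f(x,y)=\begin{cases}|T|-y&\text{if }x=|S|,\\ 0&\text{otherwise.}\end{cases}$$

This function is monotone in each argument, and hence pseudo-convex. It counts the rejected negative strings, provided that every positive string is accepted.

### 3.2 Problem and Reduction

**Definition 1 (Best string classifier under $\delta$ [1]).**
**Input:** Finite sets $S,T\subseteq\Sigma^*$ and a threshold $k\ge1$.
**Output:** A string $p\in\Sigma^*$ of maximum score.

**Lemma 1.** *The problem of Definition 1 under $\delta$ is NP-hard if, in time polynomial in $n$, one can construct a threshold $k$ and distinct strings $t_1,\dots,t_n$ with the following properties.*

**(A)** *A string $p\in\Sigma^*$ accepts $t_it_j$ if and only if it accepts $t_i$ or $t_j$.*

**(B)** *For every $H\subseteq\{1,\dots,n\}$, some string $p_H$ accepts $t_i$ exactly when $i\in H$.*

*Proof.* Given a graph $G=(V,E)$, let

$$S=\{t_it_j\mid ij\in E\},\qquad T=\{t_i\mid i\in V\},$$

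and let $I(p)=\{i\mid p\text{ rejects }t_i\}$. By (A), $p$ accepts all of $S$ if and only if $I(p)$ is independent. So the score of $p$ is $|I(p)|$ if $I(p)$ is independent, and $0$ otherwise. By (B), every subset of $V$ occurs as $I(p)$. Hence the score of an optimal $p$ is $\alpha(G)$. $\square$

**Theorem 1.** *Finding the best classifier under $\mathit{lcstr}$ is NP-hard over every alphabet with at least two characters.*

*Proof.* We apply Lemma 1 with

$$k=2n+1,\qquad t_i=0^k1^i0^k,\qquad p_H=0^n\prod_{h\in H}\left(1^h0^n\right).$$

(A) A length-$k$ substring of $t_it_j$ that crosses the boundary between $t_i$ and $t_j$ equals $0^k$, which already occurs in $t_i$. So the length-$k$ substrings of $t_it_j$ are those of $t_i$ together with those of $t_j$.

(B) If $i\in H$, then $0^n1^i0^n$ is a common substring of $p_H$ and $t_i$ of length at least $k$. Conversely, the runs of $p_H$ have length at most $n$, so a common substring of length $2n+1$ has at least three runs. Being a substring of $t_i$, it must contain $01^i0$. This occurs in $p_H$ only if $i\in H$. $\square$

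For the other two measures we let the alphabet grow with the input, as in [1], and use the one-character encoding given there.

**Theorem 2.** *When the alphabet is part of the input, finding the best classifier is NP-hard under $\mathit{lcseq}$, and under $\mathit{wlcseq}^d$ for every $d\ge1$.*

*Proof.* Let $k=1$, let $t_1,\dots,t_n$ be distinct characters, and let $p_H=\prod_{h\in H}t_h$. Under these measures, $p$ accepts $s$ exactly when they share a character. Thus (A) and (B) hold. $\square$

This completes the proof of Theorems 1–3 of [1].

## 4 Binary Alphabet under $\mathit{lcseq}$ and $\mathit{wlcseq}^d$

The large alphabet of Theorem 2 can be avoided by representing a vertex by the position of a single 1 among zeros. An edge then becomes a string with two 1's. Strings of this kind were used by Middendorf [3] for shortest common supersequences, and by Lancia et al. [4] to encode edges in a separation problem for patterns with wildcards.

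**Theorem 3.** *Over every alphabet with at least two characters, finding the best classifier is NP-hard under $\mathit{lcseq}$, and under $\mathit{wlcseq}^d$ when $d$ is part of the input.*

*Proof.* Given $G=(V,E)$, let $k=2n+1$ and

$$s_0=10^{2n},\qquad s_{ij}=0^{2i}\,1\,0^{2(j-i)}\,1\,0^{2(n-j)},\qquad t_i=0^{2i+1}\,1\,0^{2(n-i)+1}.$$

Let $S=\{s_0\}\cup\{s_{ij}\mid ij\in E\}$ and $T=\{t_i\mid i\in V\}$. With $d=2n+3$, every input string fits in one window, so the two measures agree. We show that the best score under $\mathit{lcseq}$ is $\alpha(G)$.

First, suppose that $p$ accepts all of $S$. Since $|s_0|=k$, the string $p$ has at least $2n$ zeros. Let $ij\in E$. Since $|s_{ij}|=k+1$, deleting some character of $s_{ij}$ gives a subsequence of $p$. At least one of the two 1's survives this deletion. Hence, for some $v\in\{i,j\}$, the string $p$ has a 1 with exactly $a$ zeros before it and $b$ zeros after it, where

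$$a\ge 2v-1,\qquad b\ge 2(n-v)-1,\qquad a+b\ge 2n.$$

Matching this 1 with the 1 of $t_v$ gives

$$\mathit{lcseq}(p,t_v)\ge\min\{a,\,2v+1\}+1+\min\{b,\,2(n-v)+1\}\ge 2n+1,$$

because each of the four ways of choosing one term from each minimum has sum at least $2n$. So $p$ accepts $t_i$ or $t_j$. The rejected strings of $T$ therefore correspond to an independent set, and no score exceeds $\alpha(G)$.

Next, let $I$ be a maximum independent set and let $H=(V\setminus I)\cup\{0\}$. Form $p$ from $0^{2n}$ by inserting, for each $h\in H$, a 1 with exactly $2h$ zeros before it. Then $p$ has the length-$k$ subsequences

$$u_h=0^{2h}\,1\,0^{2(n-h)}\qquad(h\in H).$$

Now $s_0=u_0$, both $u_i$ and $u_j$ are subsequences of $s_{ij}$, and $H$ meets every edge. Thus $p$ accepts all of $S$.

Suppose that $p$ accepts $t_i$. Since $p$ has only $2n$ zeros and $t_i$ has only one 1, a common subsequence of length $2n+1$ must be $u_h$ for some $h\in H$. Comparing the zeros on each side of the 1 gives $2h\le2i+1$ and $2(n-h)\le2(n-i)+1$, so $i=h\in H$. Hence $p$ rejects $t_i$ for all $i\in I$, and its score is at least $\alpha(G)$. $\square$

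## 5 Discussions

The substring reduction of [1] uses four characters and a logarithmic threshold, while Theorem 1 uses two characters and a linear threshold. Lemma 1 also yields the former combination. Let $k=\lceil\log_2(n+1)\rceil$, let $\bar\imath$ be the $k$-bit representation of $i$, and take $t_i=\mathtt a^k\,\bar\imath\,\mathtt a^k$ and $p_H=\prod_{h\in H}(\bar h\,\mathtt b)$. Property (A) holds as before. Property (B) holds because a common substring of $p_H$ and $t_i$ contains neither $\mathtt a$ nor $\mathtt b$.

Under $\mathit{wlcseq}^d$, Theorem 2 fixes $d$ and Theorem 3 fixes $\Sigma$. If both are fixed, the problem is solvable in polynomial time. Indeed, nothing is accepted when $k>d$. When $k\le d$, the strings accepted by $p$ depend only on the set of its length-$k$ subsequences. Keeping one occurrence of each shortens $p$ to at most $d|\Sigma|^d$ characters without changing this set, so only constantly many candidates need to be examined.

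Like those of [1], our results concern the score function of Section 3.1. We do not address the complexity for specific statistical scores such as the $\chi^2$ value or the Gini index.
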